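\documentclass{article}
\usepackage{amssymb, amsmath, amsthm, fullpage, hyperref}
\usepackage{algorithm, algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{pro}{Problem}
\newtheorem{fact}{Fact}
\newtheorem{mydef}{Definition}
\newtheorem{eg}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Poi}{Poi}

\title{The Existence of Fair Top-$k$ Scoring Functions:\\ Counting Weights against Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear scoring function is fair if its top-$k$ subset meets a quota for every protected group. Existing algorithms search for such a function and report a failure when there is none. We ask how likely it is that one exists. Consider $n$ random candidates with $d$ scoring attributes and $p$ possibly overlapping groups, with $k=\Theta(n)$ and quotas that are attainable in the underlying population. Let $r$ be the number of independent directions in which the weights can move the population shares of the groups. We determine the probability that a fair scoring function exists, up to a constant factor, for every tolerance from $0$ to $\sqrt k$. It is governed by the exponent $\gamma=d-1-(p+r)/2$: of the $d-1$ free weights, a biased group uses one and an unbiased group uses only half. For exact quotas the probability is $\Theta(1)$ if $\gamma>0$, $\Theta(1/\log k)$ if $\gamma=0$ and $r<d-1$, and $\Theta(k^\gamma)$ otherwise. We then fix the scoring attributes and randomize only the groups. Every dataset whose attributes are not redundant accommodates $2d-3$ groups with constant probability, and some accommodate $2d-2$, although random datasets do not. Finally, we show that additional groups make the search faster. Under exact quotas for enough groups, an optimal fair scoring function can be found in near-linear expected time in any fixed dimension.
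\end{abstract}

\section{Introduction}
Admissions offices and employers often rank $n$ candidates by a weighted sum of $d$ attributes and accept the first $k$. If the accepted set must represent several protected groups, one can look for weights under which it does so, and every candidate is then judged by the same rule. Asudeh et al.~\cite{AJSD} introduced this approach. Cai~\cite{Cai25,Cai26} gave hardness results and efficient algorithms for it, most recently for multiple, intersecting groups and with the goal of staying close to a reference scoring function.

This work takes the dataset as given and does not say when the search will succeed. There are two possible reasons for a failure. The quotas may be out of reach in the population from which the candidates come. Or they may be within reach, but the $d-1$ free weights cannot cancel the sampling noise, which is of order $\sqrt k$ in each group. The second reason matters at realistic sizes. For instance, the experiments in~\cite{Cai26} use the interval $[40\%,60\%]$ with $k=50$, a tolerance of $5<\sqrt k$ candidates. Counting equations and unknowns suggests that $d-1$ weights can serve $d-1$ groups. We show that this count can be wrong by a factor of almost two, and we find the correct one.

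\begin{eg}\label{eg:intro}
A college scores applicants by GPA and SAT, so it has one free weight. It wants each protected group to receive exactly its population share of the $k$ places. Suppose that both attributes are independent of gender and race. With a quota for female applicants only, suitable weights exist with constant probability. With a second quota for Black applicants the probability is of order $1/\log k$, and with a third for Black female applicants it is of order $1/\sqrt k$.

Now add an essay score, also independent of gender and race. Two free weights then meet all three quotas with constant probability. If instead the share of Black applicants depends on the weights, while gender remains independent of everything else, the probability falls back to order $1/\log k$. This happens even though some weights give the right shares in the population.
\end{eg}

\subsection{Our contributions}
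We study the existence of fair scoring functions for a fixed number $d$ of attributes and a fixed number $p$ of groups.

For random datasets, Theorem~\ref{thm:main} gives the order of the probability that a fair scoring function exists, for every $d$, $p$, bias rank $r$, and tolerance up to $\sqrt k$. The threshold is at $p+r=2(d-1)$. Below it, exact quotas can be met with constant probability. Above it, with probability tending to one, no weights come within $o(\sqrt k)$ of the quotas. The main technical step is the logarithmic upper bound at the threshold itself.

We next let an adversary choose the scoring attributes and draw the groups independently of them. Theorem~\ref{thm:every} shows that $2d-3$ exact quotas can still be met with constant probability, provided the attributes are not redundant in a sense made precise below. Theorem~\ref{thm:special} constructs datasets in general position that accommodate $2d-2$ groups. The construction uses point sets with many halving lines, and upper bounds on $k$-sets show that $2d-2$ is the maximum for $d=2,3$.

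Finally, the same exponent controls the cost of the search. In the worst case, additional groups make the problem harder~\cite{Cai26}. Theorem~\ref{thm:alg} shows that on random data with tight quotas they make it easier. With enough groups, both objectives of~\cite{Cai26} can be optimized in near-linear expected time, whereas a traversal of all top-$k$ subsets takes $\Omega(n^{d-1})$ time.

\subsection{Related work}
The papers~\cite{AJSD,Cai25,Cai26} concern worst-case complexity and practical performance. Random candidate pools have been used to study the effect of a quota under a fixed score, for example by Kleinberg and Raghavan~\cite{KR}. We know of no earlier analysis of whether fair weights exist. Deterministic guarantees come from the ham sandwich theorem and its unbalanced version for well-separated sets~\cite{BHJ}. They control $d$ counts in $\R^d$, in agreement with the count of equations and unknowns.

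The closest results are in probability. For unbiased data, the group counts fluctuate with the weights like a Gaussian field with $d-1$ parameters and H\"older exponent $1/2$. Under standard nondegeneracy conditions, such a field in $\R^p$ hits points if $p<2(d-1)$ and does not if $p>2(d-1)$~\cite{BLX}. The critical case is treated by Dalang, Mueller and Xiao~\cite{DMX} and by Hakiki, Lee and Xiao~\cite{HLX}. The location of our threshold for $r=0$ is therefore the one that this theory predicts. For $d=p=2$, our logarithm is the counterpart of the one in the range of a planar random walk~\cite{DE}. However, a Gaussian limit does not decide whether an integer quota is met exactly, and we also need rates, bias, and adversarial point sets. We therefore argue directly with the counts.

Our lower bounds use the classical energy form of the second moment method (see, e.g.,~\cite{BPP}). The recursion at the threshold is modeled on Kolmogorov's survival estimate for critical branching processes. Lemma~\ref{lem:grid} is a discrete relative of Besicovitch's volume inequality~\cite{Bes}. The planar point set in Section~\ref{subsec:special} is Nivasch's simplification~\cite{Niv} of a construction of T\'oth~\cite{Toth}, with different parameters. Our addition there is the energy estimate.

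\section{Preliminaries and problem definition}\label{sec:prelim}
There are $n$ candidates, $d\ge2$ scoring attributes, and $p\geq1$ protected groups ($p$ is called $n_p$ in~\cite{Cai26}). A candidate $c$ has a point $x(c)\in\R^d$ and a membership \emph{profile} $a(c)$ from a set $\mathcal A\subseteq\{0,1\}^p$. We assume that the differences of the vectors in $\mathcal A$ generate $\Z^p$, so that no linear relation or congruence ties the quotas together. This holds for disjoint groups that do not cover everyone. It also holds for the profiles $000,100,010,111$ of Example~\ref{eg:intro}.

A weight vector $w$ has nonnegative entries that sum to $1$. A \emph{top-$k$ subset} of $w$ is a set of $k$ candidates whose scores $w\cdot x(c)$ are at least those of all other candidates. We write $X(S)=\sum_{c\in S}a(c)$, and $|\cdot|$ denotes the maximum norm of a vector.

\begin{mydef}
Let $q\in\Z^p$ be a vector of quotas and let $\Delta\geq 0$ be an integer tolerance. A set $S$ of $k$ candidates is fair if $|X(S)-q|\le\Delta$. A weight vector is fair if one of its top-$k$ subsets is fair.
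\end{mydef}

This is the notion of~\cite{Cai26} with bounds $q_j\pm\Delta$ for group $j$. We fix a vector $s\in\R^p$ of target shares, and a full-dimensional polytope $V$ of allowed weight vectors. The quotas and the tolerance are chosen before the data are drawn, subject to $|q-ks|\le\sqrt k$ and $\Delta\le\sqrt k$. We put
\[
m=p+1,\qquad \delta=\Delta+1,\qquad R=2+k/\delta^2 .
\]

In a \emph{random dataset}, the candidates are independent and identically distributed, and $k=\lfloor\kappa n\rfloor$ for a constant $0<\kappa<1$. The pair $(x(c),a(c))$ has a density on $[0,1]^d\times\mathcal A$ that lies between two positive constants. For a region $F\subseteq\R^d$, let
\[
\nu(F)=\Pr[x(c)\in F],\qquad N(F)=\sum_{c:\,x(c)\in F}(1,a(c))\in\Z^m .
\]
A parameter $\theta=(w_1,\dots,w_{d-1},\lambda)\in\R^d$ describes the halfspace $H_\theta=\{x:w\cdot x\ge\lambda\}$, where $w_d=1-\sum_{i<d}w_i$. Let $\mu(\theta)=\E N(H_\theta)/n$. The parameters that are fair in the population form the compact set
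\[
\Sigma=\{\theta: w\in V,\ \mu(\theta)=\kappa(1,s)\}.
\]

\begin{mydef}
The model has \emph{bias rank} $r$ if some point of $\Sigma$ has its weight vector in the interior of $V$, and on a neighborhood of $\Sigma$ the map $\mu$ is continuously differentiable with a Jacobian of constant rank $r+1$.
\end{mydef}

One unit of the rank comes from moving the cutoff $\lambda$, so $0\le r\le\min\{p,d-1\}$. Call a group \emph{unbiased} if the conditional probability of membership does not depend on $x(c)$. Its coordinate of $\mu$ is a multiple of the first coordinate and adds nothing to the rank. The typical model of bias rank $r$ thus has $p-r$ unbiased groups and $r$ groups whose shares the weights can move independently.

\begin{pro}[Fair Top-$k$ Feasibility]
Determine the probability $\Phi$ that $V$ contains a fair weight vector.
\end{pro}

We take $k$ sufficiently large. The symbols $\lesssim$, $\gtrsim$ and $\asymp$, like $O(\cdot)$ and the positive constants $c$ and $C$, may depend on the model but never on $n$, $q$ or $\Delta$. For a random variable, $\|\cdot\|$ is the $L^2$ norm. Points are in \emph{general position} if any $d+1$ of them are affinely independent, which holds almost surely in a random dataset. We use the standard tail bound for Vapnik--Chervonenkis classes~\cite[Theorems 2.6.4 and 2.14.9]{VW}, applied to each coordinate of $N$.

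\begin{fact}\label{fact:vc}
For $t$ independent candidates from any one distribution and every $y>0$, the probability that some halfspace $H$ has $|N(H)-\E N(H)|>y\sqrt t$ is at most $Ce^{-y^2}$, where $C$ depends only on $d$ and $p$.
\end{fact}

If $\Sigma$ is empty, this bound and compactness show that $\Phi$ is exponentially small. The case of interest is the one in which the population can meet the quotas.

\section{Feasibility on random datasets}\label{sec:random}
\begin{thm}\label{thm:main}
For a random dataset of bias rank $r$, let $\gamma=d-1-(p+r)/2$. Then
\[
\Phi\asymp
\begin{cases}
1 & \text{if $\gamma>0$, or if $p=r=d-1$,}\\
1/\log R & \text{if $\gamma=0$ and $r<d-1$,}\\
R^{\gamma} & \text{if $\gamma<0$.}
\end{cases}
\]
\end{thm}

We first set up coordinates and local estimates, and then prove the two bounds. Throughout the section, $d'=d-1-r$ and $z^*=(k,q)$. We will use the identities
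\begin{equation}\label{eq:gamma}
\gamma=d'-\frac{p-r}{2},\qquad \frac{r+1}{2}+d'=\frac m2+\gamma ,
\end{equation}
and the facts that $R\asymp n/\delta^2$ and $|z^*-n\kappa(1,s)|\lesssim\sqrt n$.

\subsection{Local estimates}
\begin{lem}\label{lem:chart}
Every $\theta^*\in\Sigma$ has a neighborhood with bi-Lipschitz coordinates $(u,v)\in[-2\eta,2\eta]^{r+1}\times[-2\eta,2\eta]^{d'}$, centered at $\theta^*$ and with $0<\eta\le1$, that satisfy the following.
\begin{enumerate}
\item[(a)] The map $\mu$ depends only on $u$, and $|\mu(u)-\mu(u')|\asymp|u-u'|$.
\item[(b)] $\nu(H_{u,v}\triangle H_{u',v'})\asymp|u-u'|+|v-v'|$.
\item[(c)] For a set $B$ of parameters of diameter $t$, we have $\nu(\bigcup_{\theta\in B}H_\theta\setminus\bigcap_{\theta\in B}H_\theta)\lesssim t$.
\item[(d)] The intersection of all these halfspaces and the complement of their union both have positive $\nu$-measure.
\end{enumerate}
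\end{lem}

\begin{proof}
The coordinates and (a) come from the constant rank theorem. The region in (c) meets $[0,1]^d$ inside a slab of width $O(t)$. This proves (c), the upper bound in (b), and (d) for small $\eta$. For the lower bound in (b), put $y_i=x_i-x_d$, so that $H_\theta=\{x_d\ge\lambda-\sum_{i<d}w_iy_i\}$. Since $0<\kappa<1$, the boundary of $H_{\theta^*}$ meets the interior of the cube. Hence, for small $\eta$, there is a ball of values $y$ over which all the boundaries, and the points between them, lie inside the cube. Over this ball, the volume between two boundaries is the integral of the absolute difference of two affine functions. That integral is a norm of $\theta-\theta'$.
\end{proof}

We call such a neighborhood a \emph{chart}. It is convenient to work in the \emph{Poisson model}, where the number of candidates is Poisson with mean $n$, because disjoint regions are then independent.

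\begin{lem}\label{lem:poisson}
Let $1-\nu(F)\gtrsim1$. An event determined by the candidates in $F$ has probability at most a constant times its probability in the Poisson model. If the event forces $F$ to contain $n\nu(F)\pm O(\sqrt n)$ candidates, then the two probabilities have the same order.
\end{lem}

\begin{proof}
The original model is the Poisson model conditioned on having $n$ candidates. The conditioning multiplies the likelihood of a configuration of $j$ candidates in $F$ by $\Pr[\Poi(n-n\nu(F))=n-j]/\Pr[\Poi(n)=n]$. Both claims follow from Stirling's formula.
\end{proof}

\begin{lem}\label{lem:local}
In the Poisson model, let $F_1,F_2$ be disjoint regions, $t=n\nu(F_1\cup F_2)$, $Y=N(F_1)-N(F_2)$, and $z\in\Z^m$.
\begin{enumerate}
\item[(a)] For an integer $j\ge0$ and $\beta=j+1+\sqrt t$, we have $\Pr[|Y-z|\le j]\lesssim((j+1)/\beta)^m\, e^{-|z-\E Y|/\beta}$.
\item[(b)] For every $\Gamma$ there are $t_\Gamma,c_\Gamma>0$ such that $\Pr[Y=z]\ge c_\Gamma t^{-m/2}$ whenever $t\ge t_\Gamma$ and $|z-\E Y|\le\Gamma\sqrt t$.
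\end{enumerate}
\end{lem}

\begin{proof}
We have $Y=\sum_g g\,\Poi(t_g)$ with independent terms, where $g$ ranges over the vectors $\pm(1,a)$ and $t_g+t_{-g}\asymp t$. These vectors generate $\Z^m$. So for $\phi\in[-\pi,\pi]^m$ the characteristic function of $Y$ has modulus $\exp(-\sum_g t_g(1-\cos\phi\cdot g))\le e^{-ct|\phi|^2}$. By Fourier inversion, every value of $Y$ has probability $O((1+t)^{-m/2})$.

At $\phi=\psi/\sqrt t$, the characteristic function of $Y-\E Y$ is $\exp(-\psi^{\mathsf T}M\psi/2+O(|\psi|^3/\sqrt t))$, where $M=\mathrm{Cov}(Y)/t$ has eigenvalues $\asymp1$. With the bound $e^{-c|\psi|^2}$ for large $\psi$, inversion shows that $t^{m/2}\Pr[Y=z]$ is within $o(1)$ of the Gaussian density with covariance $M$ at $(z-\E Y)/\sqrt t$, uniformly as $t\to\infty$. This proves (b).

For (a), let $\phi$ be a signed coordinate vector of length $1/\beta$ with $\phi\cdot(z-\E Y)=|z-\E Y|/\beta$. Let $\Pr_\phi$ be the law in which each $t_g$ is replaced by $t_ge^{\phi\cdot g}\asymp t_g$. Then
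\[
\Pr[|Y-z|\le j]\le \E e^{\phi\cdot(Y-\E Y)}\cdot e^{1-|z-\E Y|/\beta}\cdot\Pr\nolimits_\phi[|Y-z|\le j].
\]
The first factor is at most $e^{t/\beta^2}\le e$. By the first paragraph, the last is at most $\min\{1,C(j+1)^m(1+t)^{-m/2}\}\lesssim((j+1)/\beta)^m$.
\end{proof}

\subsection{The lower bound}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Choose a chart all of whose weight vectors lie in $V$. Call $\theta$ \emph{good} if $|N(H_\theta)-z^*|\le\lfloor\Delta/2\rfloor$. The weight vector of a good $\theta$ is fair, since adding or removing at most $\Delta/2$ candidates turns the contents of $H_\theta$ into a top-$k$ subset.

Let $G=\{|u|\le n^{-1/2},\ |v|\le\eta\}$, so that $\vol G\asymp n^{-(r+1)/2}$, and let $Z$ be the volume of the good part of $G$. Put $\pi_0=(\delta/\sqrt n)^m$. Every $\theta\in G$ has $|n\mu(\theta)-z^*|\lesssim\sqrt n$. Lemmas~\ref{lem:poisson} and~\ref{lem:local}(b) therefore give $\E Z\gtrsim\pi_0\vol G$.

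By Lemma~\ref{lem:poisson}, we may bound $\E Z^2$ in the Poisson model. Take $\theta,\theta'\in G$, and write $U=n(u-u')$ and $W=n(v-v')$. If both parameters are good, then $Y=N(H_\theta\setminus H_{\theta'})-N(H_{\theta'}\setminus H_\theta)$ satisfies $|Y|\le\Delta$. Given the candidates in $H_\theta\triangle H_{\theta'}$, the parameter $\theta$ is good with probability $O(\pi_0)$, by Lemma~\ref{lem:local}(a) for the region $H_\theta\cap H_{\theta'}$. For $Y$ we have $|\E Y|\asymp|U|$ and $t\asymp|U|+|W|$. With $\beta_0=\delta+\sqrt{|W|}$, we obtain
\[
\Pr[\text{$\theta$ and $\theta'$ are good}]\lesssim\pi_0\Bigl(\frac{\delta}{\beta_0}\Bigr)^m\exp\Bigl(-\frac{c|U|}{\beta_0+\sqrt{|U|}}\Bigr).
\]
If $|U|=\beta_0y$, the exponential is at most $\exp(-cy/(1+\sqrt y))$, because $\beta_0\ge1$. Its integral over $U\in\R^{r+1}$ is thus $O(\beta_0^{r+1})$. Hence
\[
\E Z^2\lesssim \vol G\cdot n^{-d}\,\pi_0\,\delta^m\,\Psi,\qquad\text{where }\Psi=\int_{W\in\R^{d'},\ |W|\le2n}(\delta^2+|W|)^{-(p-r)/2}\,dW .
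\]
For $d'=0$ the integral means the value at $W=0$. By~\eqref{eq:gamma}, $\Psi\lesssim n^\gamma$ if $\gamma>0$, $\Psi\lesssim\log R$ if $\gamma=0<d'$, and $\Psi\lesssim\delta^{2\gamma}$ in the remaining cases. The claim follows from
\[
\Phi\ge\Pr[Z>0]\ge\frac{(\E Z)^2}{\E Z^2}\gtrsim\frac{n^{d-(r+1)/2-m/2}}{\Psi}=\frac{n^\gamma}{\Psi}. \qedhere
\]
\end{proof}

\subsection{The upper bound}\label{subsec:upper}
Cover $\Sigma$ by the \emph{inner parts} $(-\eta,\eta)^d$ of finitely many charts. By compactness, $|\mu(\theta)-\kappa(1,s)|\gtrsim1$ for every uncovered $\theta$ with $w\in V$ and $\lambda\in[0,1]$. Suppose that $w\in V$ has a fair top-$k$ subset with lowest score $\lambda$. At most $d$ candidates have this score, so $|N(H_\theta)-z^*|\le\Delta+d$. By Fact~\ref{fact:vc}, outside an event of probability $e^{-\Omega(n)}$, every such $\theta$ is covered. The tied candidates are affinely independent, so an arbitrarily small change of $\theta$ makes $H_\theta$ contain exactly the fair subset.

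By Lemma~\ref{lem:poisson}, it remains to bound, for one chart and in the Poisson model, the probability $\Phi'$ that $|N(H_\theta)-z^*|\le\Delta$ for some $\theta$ in the inner part. We may assume that $R$ exceeds a large constant, since otherwise the claimed bound is trivial.

For $\delta^2\le h\le\eta n$, an \emph{$h$-box} is a closed box in the chart with side $\sqrt h/n$ in each $u$-coordinate and side $h/n$ in each $v$-coordinate. With these sides, both the drift and the noise of the counts across the box are $O(\sqrt h)$. An $h$-box $B$ has a \emph{core} and a \emph{rim},
\[
K_B=\bigcap_{\theta\in B}H_\theta,\qquad D_B=\bigcup_{\theta\in B}H_\theta\setminus K_B ,
\]
and $n\nu(D_B)\lesssim h$ by Lemma~\ref{lem:chart}(c). Its \emph{footprint} is
\[
A_B=\{z\in\Z^m:\ |z-N(H_\theta\setminus K_B)|\le\Delta\text{ for some }\theta\in B\}.
\]
The footprint depends only on the candidates in the rim. Let $\theta_B=(u_B,v_B)$ be the center of $B$, and let $o_B=\E N(H_{\theta_B}\setminus K_B)$. Thus
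\begin{equation}\label{eq:center}
\E N(K_B)+o_B=n\mu(u_B).
\end{equation}
We measure the size and the extent of footprints by
\[
y(h)=\sup_B\frac{\|\#A_B\|}{h^{m/2}},\qquad \omega(h)=\sup_B\frac{\bigl\|\sum_{z\in A_B}|z-o_B|\,\bigr\|}{h^{(m+1)/2}},
\]
where $B$ ranges over all $h$-boxes.

\begin{lem}\label{lem:box}
For $\delta^2\le h\le\eta n$, we have $y(h)\lesssim1$, $\omega(h)\lesssim1$, and $\Phi'\lesssim(n/h)^\gamma\, y(h)$.
\end{lem}

\begin{proof}
Let $\rho_B=\max_{z\in A_B}|z-o_B|$. The number $t'$ of candidates in the rim is Poisson with mean $t\lesssim h$. For $\theta\in B$, the mean of $N(H_\theta\setminus K_B)$ is within $O(\sqrt h)$ of $o_B$, by Lemma~\ref{lem:chart}(a). Conditioning on $t'$ moves this mean by at most $|t'-t|$. Applying Fact~\ref{fact:vc} to the candidates in the rim gives
\[
\rho_B\le C\sqrt h+|t'-t|+\chi\sqrt{t'},\qquad\text{where }\Pr[\chi>x\mid t']\le Ce^{-x^2}.
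\]
Hence $\E e^{\Gamma\rho_B/\sqrt h}\lesssim1$ for every constant $\Gamma$. Since $\#A_B\le(2\rho_B+1)^m$, the first two claims follow.

The box $B$ contains a parameter with $|N(H_\theta)-z^*|\le\Delta$ exactly when $z^*-N(K_B)\in A_B$. The core is independent of the footprint, and $n\nu(K_B)\asymp n$. By~\eqref{eq:center} and Lemma~\ref{lem:chart}(a), every $z\in A_B$ satisfies $|z^*-z-\E N(K_B)|\ge cn|u_B|-C\sqrt n-\rho_B$. Lemma~\ref{lem:local}(a) with $j=0$ and the Cauchy--Schwarz inequality give
\[
\Pr[z^*-N(K_B)\in A_B]\lesssim n^{-m/2}e^{-c\sqrt n|u_B|}\,\E\bigl[\#A_B\,e^{C\rho_B/\sqrt n}\bigr]\lesssim (h/n)^{m/2}\,y(h)\,e^{-c\sqrt n|u_B|}.
\]
Cover the inner part by a grid of $h$-boxes. The factors $e^{-c\sqrt n|u_B|}$ sum to $O((n/h)^{(r+1)/2+d'})$, and~\eqref{eq:gamma} gives the third claim.
\end{proof}

Taking $h=\delta^2$ proves the upper bound of Theorem~\ref{thm:main} for $\gamma<0$. Only the logarithmic case remains.

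\subsection{The critical case}
If $\gamma=0$, then Lemma~\ref{lem:box} gives $\Phi'\lesssim y(h)$ at every scale $h$, so we need to show that footprints become sparse as $h$ grows. The footprint of a large box is a union of randomly shifted footprints of smaller boxes. Two sets of density $\alpha$ should overlap in density about $\alpha^2$, which leads to the recursion $\alpha\mapsto\alpha-c\alpha^2$. The difficulty is that the two footprints and their relative shift all depend on common candidates. Measuring sizes in $L^2$ lets us handle this dependence.

\begin{lem}\label{lem:critical}
Let $\gamma=0$ and $d'\ge1$. There are constants $b\ge4$ and $h_*\ge1$ such that $y(h_*\delta^2b^{2j})\lesssim1/(j+1)$ for all integers $j\ge0$ with $h_*\delta^2b^{2j}\le\eta n$.
\end{lem}

\begin{proof}
Let $b\ge4$ be an integer. By~\eqref{eq:gamma}, a $(b^2h)$-box $B$ splits into $b^m$ $h$-boxes $B_i$. We write $K_i,D_i,A_i,o_i$ for their cores, rims, footprints and centering vectors. Then
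\begin{equation}\label{eq:union}
A_B=\bigcup_i\bigl(A_i+N(K_i\setminus K_B)\bigr).
\end{equation}

\emph{Step 1: the extent.} Put $\xi_i=N(K_i\setminus K_B)+o_i-o_B$. It is independent of $A_i$, because $K_i$ is disjoint from $D_i$. Its mean is $O(b\sqrt h)$ by~\eqref{eq:center}, and its variance is $O(b^2h)$ because $K_i\setminus K_B\subseteq D_B$. By~\eqref{eq:union},
\[
\sum_{z\in A_B}|z-o_B|\le\sum_i\Bigl(\sum_{z\in A_i}|z-o_i|+\#A_i\,|\xi_i|\Bigr).
\]
Taking norms gives, for a constant $C_1$,
\begin{equation}\label{eq:omega}
\omega(b^2h)\le\omega(h)/b+C_1y(h).
\end{equation}
Let $\Lambda=\max\{1,4C_1\}$, and let $\alpha_0$ be the constant upper bound on $y$ and $\omega$ from Lemma~\ref{lem:box}. In Steps 2 and 3 we assume that
\begin{equation}\label{eq:hyp}
y(h)\le\alpha\quad\text{and}\quad\omega(h)\le\Lambda\alpha\qquad\text{for some }0<\alpha\le\alpha_0 .
\end{equation}

\emph{Step 2: an independent shift.} Since $d'\geq1$, we can number the small boxes so that $B_1$ and $B_2$ have the same $u$-range and centers at distance $(b^2-1)h/n$. Let $D=D_1\cup D_2$, $F_1=K_1\setminus(K_2\cup D)$, and $F_2=K_2\setminus(K_1\cup D)$. Then $F_1\cup F_2$ is the symmetric difference of the two central halfspaces with $D$ removed. By Lemma~\ref{lem:chart}(b) and (c), we can fix $b$ so large that
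\[
h\le n\nu(F_1\cup F_2)\lesssim h .
\]
The vector $Y=N(F_1)-N(F_2)$ is independent of the candidates in $D$, and
\[
N(K_1)-N(K_2)=Y+N(K_1\cap D_2)-N(K_2\cap D_1).
\]
Let $\zeta_1$ and $\zeta_2$ be $N(K_1\cap D_2)$ and $N(K_2\cap D_1)$ minus their means. Each $\zeta_i$ is independent of $A_i$ and has second moment $O(h)$. Say that $z_1\in A_1$ and $z_2\in A_2$ \emph{collide} if they give the same point in~\eqref{eq:union}. By~\eqref{eq:center} and the equality of the $u$-ranges, this happens exactly when
\begin{equation}\label{eq:collide}
Y-\E Y=(z_2-o_2)-(z_1-o_1)+\zeta_2-\zeta_1 .
\end{equation}

\emph{Step 3: the overlap.} Let $S_i=\#A_i/h^{m/2}$, and let $I$ be the number of colliding pairs divided by $h^{m/2}$. The first two sets in~\eqref{eq:union} have a union of normalized size $S_{12}=S_1+S_2-I$. We claim that
\begin{equation}\label{eq:gain}
\|S_{12}\|\le2\alpha-c\alpha^2
\end{equation}
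whenever $h$ is at least a constant $h_*$.

Suppose first that $\|\min(S_1,S_2)\|\le\alpha/2$. Since $\|\max(S_1,S_2)\|\le\sqrt2\,\alpha$, we get $\|S_{12}\|\le(\sqrt2+\frac12)\alpha$. This implies~\eqref{eq:gain}, as $\alpha\le\alpha_0$.

Now suppose that $\|\min(S_1,S_2)\|>\alpha/2$. For a constant $\Gamma$, let $A_i^*$ be empty if $|\zeta_i|>\Gamma\sqrt h$, and otherwise let it consist of the points of $A_i$ within distance $\Gamma\sqrt h$ of $o_i$. Put $S_i^*=\#A_i^*/h^{m/2}$. By~\eqref{eq:hyp}, Chebyshev's inequality, and the independence of $\zeta_i$ and $A_i$,
\[
\|S_i-S_i^*\|\le\omega(h)/\Gamma+\|S_i\|\Pr[|\zeta_i|>\Gamma\sqrt h]^{1/2}\le(\Lambda+C)\alpha/\Gamma .
\]
Fix $\Gamma$ so that the right side is at most $\alpha/8$. Then $Q=\min(S_1^*,S_2^*)$ has $\|Q\|\ge\alpha/4$.

Condition on the candidates in $D$, which determine $A_i$, $\zeta_i$ and $A_i^*$ for $i=1,2$. For a pair in $A_1^*\times A_2^*$, the right side of~\eqref{eq:collide} has norm at most $4\Gamma\sqrt h$. By Lemma~\ref{lem:local}(b), the pair collides with conditional probability at least $ch^{-m/2}$, provided $h\ge h_*=\max\{1,t_{4\Gamma}\}$. So the conditional mean of $I$ is at least $cQ^2$. Since $0\le S_{12}\le S_1+S_2$,
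\[
\E S_{12}^2\le\E(S_1+S_2)^2-\E[(S_1+S_2)I]\le4\alpha^2-c\,\E Q^3\le4\alpha^2-c(\alpha/4)^3 .
\]
Taking square roots proves~\eqref{eq:gain}.

\emph{Step 4: the recursion.} By~\eqref{eq:union} and~\eqref{eq:gain},
\[
y(b^2h)\le b^{-m}\bigl((b^m-2)\alpha+2\alpha-c\alpha^2\bigr)\le\alpha-c_0\alpha^2
\]
for a constant $0<c_0\le1/(2\alpha_0)$. By~\eqref{eq:omega}, $\omega(b^2h)\le\Lambda\alpha/2\le\Lambda(\alpha-c_0\alpha^2)$. So~\eqref{eq:hyp} holds at scale $b^2h$ with $\alpha-c_0\alpha^2$ in place of $\alpha$. It holds at scale $h_*\delta^2$ with $\alpha=\alpha_0$, and each step increases $1/\alpha$ by at least $c_0$.
\end{proof}

The largest admissible $j$ is of order $\log R$. Lemmas~\ref{lem:box} and~\ref{lem:critical} give $\Phi'\lesssim1/\log R$, which completes the proof of Theorem~\ref{thm:main}.

\begin{rmk}
Writing $\gamma=(d-1)-r-(p-r)/2$ shows that each direction of bias uses one weight and each remaining group uses half a weight. In the last two cases of Theorem~\ref{thm:main}, every tolerance $\Delta=o(\sqrt k)$ gives $\Phi\to0$. This holds even if all groups are unbiased and all weight vectors are allowed. A failure under such constraints is therefore not, by itself, evidence that the attributes or the choice of $V$ disadvantage any group.
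\end{rmk}

\section{Feasibility revisited: fixed datasets}\label{sec:fixed}
We now ask how much of Theorem~\ref{thm:main} depends on the scoring attributes being random. In this section the points $x(c)$ are arbitrary, $V$ is the whole simplex, and $\Delta=0$. The profiles are independent draws from a fixed distribution with support $\mathcal A$ and mean $s$. Constants depend only on $d$ and this distribution.

We use the lattice local limit theorem~\cite[\S22]{BR}. It implies that a set $S$ of $t$ candidates has $\Pr[X(S)=z]\lesssim(1+t)^{-p/2}$ for every $z$, and that $\Pr[X(S)=q]\asymp k^{-p/2}$ if $t=k$. For sets of $k$ candidates, let $\dist(S,T)=\#(S\setminus T)$. This is a metric.

\begin{lem}\label{lem:energy}
Fix a distribution on the top-$k$ subsets, and let $S$ and $T$ be independent samples from it. Define its \emph{energy} as $\mathcal E=\E\bigl[(k/(1+\dist(S,T)))^{p/2}\bigr]$. Then $\Phi\gtrsim1/\mathcal E$.
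\end{lem}

\begin{proof}
Let $Z$ be the mass that the distribution puts on fair subsets, so that $\E Z\asymp k^{-p/2}$. For given $S$ and $T$, reveal the profiles in $T$ and then those in $S\setminus T$. Both sets are fair with probability $O(k^{-p/2}(1+\dist(S,T))^{-p/2})$. Hence $\E Z^2\lesssim k^{-p}\mathcal E$, and $\Phi\ge(\E Z)^2/\E Z^2\gtrsim1/\mathcal E$.
\end{proof}

\subsection{The case of $2d-3$ groups}
Some condition on the dataset is needed, since an attribute that duplicates another adds no freedom. For a top-$k$ subset $S$, let $f_i(S)$ be the distance from $S$ to the nearest top-$k$ subset of a weight vector with $w_i=0$. The \emph{spread} of the dataset is
\[
\sigma=\min_S\max_{1\le i\le d}f_i(S).
\]
Thus every selection relies on some attribute, in the sense that any scoring function that ignores this attribute drops at least $\sigma$ of the selected candidates.

\begin{thm}\label{thm:every}
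If $p\le2d-3$, then every dataset of spread $\sigma$ has $\Phi\gtrsim(\sigma/k)^{p/2}$. In particular, if $\sigma=\Omega(k)$, all $p$ quotas can be met exactly with constant probability.
\end{thm}

The proof finds a $(d-1)$-dimensional grid among the top-$k$ subsets.

\begin{lem}\label{lem:grid}
Let $g=\lfloor\sigma/d\rfloor\ge1$. There are top-$k$ subsets $S_z$, for $z\in\{1,\dots,g\}^{d-1}$, with $\dist(S_z,S_{z'})\ge|z-z'|$.
\end{lem}

\begin{proof}
Perturb the points into general position. By compactness, a small enough perturbation creates no new top-$k$ subset, either over the simplex or over one of its facets. We keep the original functions $f_i$. Two top-$k$ subsets of one weight vector are now within distance $d$.

Fix $z$. Give a top-$k$ subset $S$ every label $i<d$ for which $f_i(S)\ge dz_i$. If there is no such $i$, give it the label $d$. In that case $f_i(S)<\sigma$ for all $i<d$, so $f_d(S)\ge\sigma$. Hence a subset with label $i$ always has $f_i(S)>0$, and it arises only from weight vectors with $w_i>0$.

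Let $C_i$ be the closed set of weight vectors that have a top-$k$ subset with label $i$. Every $w$ lies in some $C_i$ with $w_i>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma, some $w$ lies in all the $C_i$. Let $S_z$ be a top-$k$ subset of this $w$ with label $d$. It is within distance $d$ of a subset with each other label, and $f_i$ is $1$-Lipschitz. Therefore $d(z_i-1)\le f_i(S_z)\le dz_i-1$ for all $i<d$. These intervals give $\dist(S_z,S_{z'})\ge|f_i(S_z)-f_i(S_{z'})|\ge|z_i-z_i'|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
If $\sigma<d$, a single top-$k$ subset gives the bound. Otherwise take the uniform distribution on the sets $S_z$. Since $p/2<d-1$,
\[
\mathcal E\lesssim g^{-(d-1)}\sum_{j=1}^{g}j^{d-2}(k/j)^{p/2}\lesssim(k/g)^{p/2},
\]
and Lemma~\ref{lem:energy} applies.
\end{proof}

\begin{rmk}\label{rmk:spread}
A random dataset has spread $\Omega(n)$ with high probability. Indeed, every $w$ has an entry $w_i\ge1/d$. By compactness, two halfspaces of measure close to $\kappa$, one with $w_i\ge1/d$ and one with $w_i=0$, differ in measure $\Omega(1)$, and Fact~\ref{fact:vc} transfers this to the sample. By Lemma~\ref{lem:grid}, such a dataset has $\Omega(n^{d-1})$ top-$k$ subsets.
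\end{rmk}

\subsection{The case of $2d-2$ groups}\label{subsec:special}
For $2d-2$ unbiased groups, Theorem~\ref{thm:main} gives $\Phi\asymp1/\log k$. A dataset with many ties can trivially do better, since tie-breaking is free. The next theorem shows that the logarithm can also be removed in general position.

\begin{thm}\label{thm:special}
Let $d\ge2$ and $p=2d-2$. For infinitely many $n$, there is a dataset in general position with $k=n/2-1$ and $\Phi\gtrsim1$.
\end{thm}

\begin{proof}
We first build a planar point set, following Nivasch~\cite{Niv}. We then bound an energy, and finally lift the set to $\R^d$.

\emph{The construction.} Fix a depth $J$, and let $b_j=4^{j+1}$ and $\Pi_j=b_1\cdots b_j$. Choose $1\gg\varepsilon_1\gg\dots\gg\varepsilon_J>0$, each sufficiently small in terms of $J$ and its predecessors. At stage $j$ we have a set $P_j$ of \emph{plain} and \emph{bold} points and a set $L_j$ of lines, with the following invariant. Each line contains exactly one plain and one bold point, whose abscissas differ by $2^{-j}$. It has equally many plain points on its two sides, and likewise for bold points. We call the two points on a line its \emph{ends} and their midpoint its \emph{pivot}.

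Stage $0$ consists of the plain point $(0,0)$, the bold point $(1,0)$, and the line through them. At stage $j\ge1$, replace each point by plain copies at vertical offsets $i\varepsilon_j$ with $|i|\le b_j$. A plain point uses the $b_j$ odd values of $i$, and a bold point uses the $b_j+1$ even values. Add the pivot of each $\ell\in L_{j-1}$ as a bold point. Replace $\ell$ by \emph{children} $\ell_i$, $|i|\le b_j$, where $\ell_i$ passes through the pivot and at offset $i\varepsilon_j$ from the right end of $\ell$. Then $\ell_i$ contains exactly one copy of an end of $\ell$, which we call copy $i$. These copies alternate between the two ends as $i$ increases. By the choice of the $\varepsilon_j$, if a point is strictly on one side of a line, all its later copies are on that side of all descendants of the line.

We check the invariant. For $i'\neq i$, copy $i'$ lies above $\ell_i$ if it is at the right end and $i'>i$, or at the left end and $i'<i$. Otherwise it lies below. Since $b_j$ is even,
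\begin{equation}\label{eq:balance}
\sum_{|i'|\le b_j}(-1)^{i'}\operatorname{sgn}(i'-i)=0 .
\end{equation}
So the copies of the ends of $\ell$ are balanced about $\ell_i$. The other plain points are balanced by the invariant for $\ell$.

For the bold points, it suffices to show that the pivots of the lines $\ell'\neq\ell$ of $L_{j-1}$ avoid $\ell$ and are balanced about it. Let $\ell$ and $\ell'$ descend from the children $i$ and $i'$ of their last common ancestor. The pivot of $\ell'$ is at horizontal distance at least $2^{-J}$ from the pivot of the ancestor, on the same side as copy $i'$. Later stages move the lines negligibly. So the pivot of $\ell'$ is strictly above $\ell$ if copy $i'$ is above child $i$, and strictly below otherwise. All children of the ancestor have equally many descendants in $L_{j-1}$. Applying~\eqref{eq:balance} at each ancestor of $\ell$ proves the balance.

Let $n_j=\#P_j$. We have $\#L_j\le3^j\Pi_j$ and $n_j\le b_jn_{j-1}+2\,\#L_{j-1}$. Thus $n_j/\Pi_j\le n_{j-1}/\Pi_{j-1}+2\cdot3^{j-1}/4^{j+1}$, which gives $n_J\le3\Pi_J$.

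\emph{The energy.} Choose a line of $L_J$ by picking, at each stage $j$, a uniformly random child with $|i|\le3b_j/4$. There are at least $3b_j/2$ choices. Let $S$ be the set of the $n_J/2-1$ points strictly above the line, and let $T$ be an independent sample. Suppose that the two choices first differ at stage $j$, with indices $i\neq i'$. We claim that
\begin{equation}\label{eq:sep}
1+\#(S\triangle T)\ge\frac{|i-i'|}{8}\cdot\frac{\Pi_J}{\Pi_j}.
\end{equation}
The $|i-i'|-1$ copies with indices between $i$ and $i'$ lie strictly above one of the two children and strictly below the other. Each has $\Pi_J/\Pi_j$ descendants in $P_J$. This proves~\eqref{eq:sep} if $|i-i'|\ge2$. If $|i-i'|=1$ and $j=J$, the claim is trivial. If $|i-i'|=1$ and $j<J$, consider copy $i$, which lies on child $i$ and off child $i'$. Of its $b_{j+1}$ copies at the next stage, at least $b_{j+1}/8$ lie on each side of the next chosen descendant of child $i$, because the chosen index is at most $3b_{j+1}/4$ in absolute value. So at least an eighth of its descendants are in $S\triangle T$, and~\eqref{eq:sep} follows.

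The two choices agree in the first $j$ stages with probability at most $(2/3)^j/\Pi_j$. At stage $j$, the mean of $\mathbf 1_{i\ne i'}/|i-i'|$ is $O((\log b_j)/b_j)$. Hence
\begin{equation}\label{eq:planar}
\E\frac{n_J}{1+\dist(S,T)}\lesssim\Bigl(\frac23\Bigr)^J+\sum_{j=1}^J\frac{(2/3)^{j-1}}{\Pi_{j-1}}\cdot\frac{\log b_j}{b_j}\cdot\Pi_j\lesssim\sum_{j\ge1}j\Bigl(\frac23\Bigr)^j\lesssim1 .
\end{equation}

\emph{The lifting.} Place $P_J$ in the $(x_1,x_d)$-plane of $\R^d$. For $2\le i\le d-1$, add the points $\pm(\mathbf e_i+t\mathbf e_d)$ for $t=1,\dots,n_J$, where the $\mathbf e_i$ are the coordinate vectors. Write the chosen line, raised very slightly, as $x_d=\lambda_0+\lambda_1x_1$, where $|\lambda_0|<1/2$. Pick independent uniform $z_i\in\{0,\dots,n_J\}$, and take the halfspace
\[
x_d>\lambda_0+\lambda_1x_1+\sum_{i=2}^{d-1}\bigl(z_i+\tfrac12\bigr)x_i .
\]
It contains $S$, the points $\mathbf e_i+t\mathbf e_d$ with $t>z_i$, and the points $-(\mathbf e_i+t\mathbf e_d)$ with $t\le z_i$. These are $k=n/2-1$ points, and no point lies on its boundary. Two samples have distance $t_0+\sum_i|z_i-z_i'|$, where $t_0$ is the planar distance. For $d\ge3$, the energy conditioned on $t_0$ is at most a constant times
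\[
n^{-(d-2)}\sum_{j\ge1}j^{d-3}\Bigl(\frac{n}{t_0+j}\Bigr)^{d-1}\lesssim\frac{n}{1+t_0}.
\]
By~\eqref{eq:planar}, $\mathcal E\lesssim1$ for every $d\geq2$.

The inner normals of these halfspaces, scaled to have last coordinate $1$, lie in a $(d-1)$-simplex whose vertices $g_1,\dots,g_d$ also have last coordinate $1$. Give a point $x$ the scoring attributes $(g_1\cdot x,\dots,g_d\cdot x)$. Each sampled set is then the unique top-$k$ subset of some weight vector. This remains true after a small perturbation into general position, and Lemma~\ref{lem:energy} finishes the proof.
\end{proof}

\begin{rmk}
In general position, every top-$k$ subset is a $k$-set, that is, a set of $k$ points cut off by an open halfspace. So $\Phi$ is at most $O(k^{-p/2})$ times the number of $k$-sets. This number is $O(n^{4/3})$ for $d=2$~\cite{Dey}, $O(n^{5/2-\varepsilon})$ for $d=3$ by a recent preprint~\cite{KSets3}, and $O(n^{d-\varepsilon_d})$ in general~\cite{ABFK,ZV}, for positive constants $\varepsilon$ and $\varepsilon_d$. For $k=\Theta(n)$, no dataset in general position therefore accommodates $2d-1$ groups with constant probability if $d\le3$, or $2d$ groups for any $d$. Theorem~\ref{thm:special} is optimal for $d\le3$ and within one group of optimal otherwise.
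\end{rmk}

\section{An algorithm that benefits from many groups}\label{sec:alg}
The problem in~\cite{Cai26} asks for the fair $w\in V$ of least disparity from a reference vector $w^o$. Disparity is either the $L_1$ distance from $w^o$ or the relative loss in the total $w^o$-score of the selected subset. In dimensions $d\ge3$, the $k$-level-based algorithm there examines every top-$k$ subset that arises in $V$. By Remark~\ref{rmk:spread}, a random dataset has $\Omega(n^{d-1})$ of them when $V$ is the whole simplex. Tight quotas allow most of them to be skipped. Algorithm~\ref{alg:search} does this by a standard branch-and-bound subdivision, and our contribution is its analysis.

We identify $w$ with $(w_1,\dots,w_{d-1})$ and start from the cube $[0,1]^{d-1}$ with all candidates undecided. A call receives the list of undecided candidates. It also receives the number, the group counts, and the total $w^o$-score of the candidates already accepted.

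\begin{algorithm}[tb]
\caption{Subdivision search for Fair Top-$k$ Selection}\label{alg:search}
\begin{algorithmic}[1]
\Procedure{Search}{cube $B$ of side $\ell$}
\State {\bf if} $B\cap V=\emptyset$ {\bf then return}
\State Choose $w_B\in B\cap V$ without looking at the data
\State Find a top-$k$ subset $S_B$ of $w_B$ and its lowest score $\lambda_B$, by selection among the undecided
\State Accept the undecided with score above $\lambda_B+2d\ell$, and reject those below $\lambda_B-2d\ell$
\State $t\gets$ the number of candidates still undecided
\State {\bf if} $|X_j(S_B)-q_j|>\Delta+t$ for some group $j$ {\bf then return}\label{line:prune}
\If{$\ell\le1/n$}
\State Solve the remaining instance on $t$ candidates over $B\cap V$, and keep the best solution so far
\Else
\State Call \textsc{Search} on the $2^{d-1}$ subcubes of side $\ell/2$
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

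\begin{thm}\label{thm:alg}
Algorithm~\ref{alg:search} finds an optimal fair weight vector, or reports that none exists, for every dataset in $[0,1]^d$ and either objective. On a random dataset of bias rank $r$, its expected run time is
\[
\tilde O\bigl(n+n^{(d-r)/2}+n^\gamma\delta^p\bigr),
\]
where $\tilde O$ hides polylogarithmic factors. If $p-r$ of the groups are known to be unbiased, a variant runs in expected time $\tilde O(n+n^\gamma\delta^p)$ and errs with probability $O(n^{-\Gamma})$, for any chosen constant $\Gamma$.
\end{thm}

\begin{proof}
Within $B$, each score changes by at most $(d-1)\ell$, and so does the $k$th largest score. Accepted candidates are therefore in every top-$k$ subset that arises in $B$, and rejected ones are in none. Every such subset is within distance $t$ of $S_B$, so line~\ref{line:prune} discards no fair weight vector. An instance at a leaf takes $(1+t)^{O(1)}$ time, since $d$ and $p$ are fixed~\cite{Cai26}. This proves correctness and a polynomial worst-case bound. In the expected run time, we may therefore ignore events whose probability is a sufficiently small power of $n$.

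Consider the cubes of side $\ell=h/n$. Their undecided candidates lie in a slab of width $O(\ell)$ normal to $w_B$. By Chernoff's bound and a union bound over the cubes and a grid of offsets, we may assume that $t\le\bar t=C(h+\log n)$ for all of them. A cube that survives line~\ref{line:prune} then causes $\tilde O(h)$ work, in its children or at a leaf. We bound the number of survivors in two steps.

First, by Fact~\ref{fact:vc}, we may assume that $|N(H_\theta)-n\mu(\theta)|\lesssim\sqrt{n\log n}$ for all $\theta$. The parameter $\theta=(w_B,\lambda_B)$ of a survivor then has $|\mu(\theta)-\kappa(1,s)|\lesssim\rho$, where $\rho=(h+\sqrt{n\log n})/n$. If $\rho$ is below a small constant, then $\theta$ lies in one of the charts of Section~\ref{subsec:upper} and has $|u|\lesssim\rho$. These parameters are covered by $O(\rho^{-d'})$ balls of radius $\rho$. So the survivors belong to a fixed family of $O(\rho^r\ell^{-(d-1)})$ cubes. For larger $\rho$ this bound is trivial.

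Second, condition on the points $x(c)$, which determine $S_B$. The profiles remain independent, and each takes every value in $\mathcal A$ with probability $\Omega(1)$. Each therefore has a characteristic function of modulus at most $e^{-c|\phi|^2}$ on $[-\pi,\pi]^p$, and every value of $X(S_B)$ has probability $O(n^{-p/2})$. A given cube survives with probability $O(\min\{1,(\delta+\bar t)/\sqrt n\}^p)$.

Up to polylogarithmic factors, the expected work at scale $h$ is thus at most
\[
h\Bigl(\frac nh\Bigr)^{d-1}\Bigl(\frac{h+\sqrt n}{n}\Bigr)^r\min\Bigl\{1,\frac{\delta+h}{\sqrt n}\Bigr\}^p .
\]
Up to constants, this is a power of $h$ between consecutive values among $1,\delta,\sqrt n,n$. It is $O(n^\gamma\delta^p)$ at $h=1$ and $h=\delta$, $O(n^{(d-r)/2})$ at $h=\sqrt n$, and $O(n)$ at $h=n$. Summing over the $O(\log n)$ scales gives the first bound.

The variant uses the threshold $\Delta+C\sqrt{t\log n}$ in line~\ref{line:prune} for the $p-r$ unbiased groups. Given the points, for such a group $j$ and top-$k$ subsets $S$ and $T$, the difference $X_j(S)-X_j(T)$ has mean zero and is a sum of $2\dist(S,T)$ independent bounded terms. There are $n^{O(d)}$ pairs of top-$k$ subsets. By Hoeffding's inequality, for large $C$, all these differences are at most $C\sqrt{\dist(S,T)\log n}$ in absolute value, except with probability $O(n^{-\Gamma})$. In that case no fair weight vector is discarded.

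In the estimate of the work, $p-r$ of the factors $\min\{1,(\delta+h)/\sqrt n\}$ become $(\delta+\sqrt h)/\sqrt n$. The estimate then simplifies to
\[
n^\gamma\,h^{2-d}\,(\delta+h)^r\,(\delta+\sqrt h)^{p-r}.
\]
Its logarithm is convex in $\log h$, so it is largest at $h=1$ or $h=n$. There it is $O(n^\gamma\delta^p)$ and $O(n)$, respectively.
\end{proof}

\begin{rmk}
Let $\Delta$ be polylogarithmic. If $r\ge d-2$, then $\gamma\le1$, and Algorithm~\ref{alg:search} runs in expected time $\tilde O(n)$ without any knowledge of the distribution. On unbiased data, each group saves the variant a factor of $\sqrt n$ in the bound, until it reaches $\tilde O(n)$ at $p=2d-4$. For $p=2d-3$, a scoring function that meets all quotas exactly exists with constant probability, and an optimal one is found in near-linear expected time, although $k=\Theta(n)$.
\end{rmk}

\section{Conclusion}
We determined, up to a constant factor, the probability that a random dataset admits a fair linear scoring function. The exponent $d-1-(p+r)/2$ tells a designer how many attributes a set of tight quotas requires, and it also bounds the cost of finding the weights. For unbiased groups, the guarantee of $2d-3$ groups holds for every dataset of linear spread, and special datasets in general position allow one more.

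Our results are asymptotic. We have not made the constants explicit or tested them experimentally. It remains open to compute the limiting value of $\Phi$ when $\gamma>0$, to obtain matching bounds for $k=o(n)$, and to decide whether a dataset in general position can accommodate $2d-1$ unbiased groups for some $d\ge4$. For $k=\Theta(n)$, such a dataset would need $\Omega(n^{d-1/2})$ $k$-sets.

\end{document}
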